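# A Short Proof of the Relative De-anonymizability Bounds for Graph Data with Independent Edges

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ji, Li, Yang, Mittal, and Beyah [1] stated seed-based and seed-free conditions under which the highest-degree users of an anonymized graph can be re-identified. We derive both results, with the original thresholds and constants, from one elementary lemma that we prove in full. The setting is that of the calculations in [1]: edges are independent, and the edge difference is counted on target–seed pairs or, without seeds, on pairs of targets. The dependence that a wrong mapping creates among the mismatches is handled by the Cauchy–Schwarz inequality. The proof needs no cycle decomposition, coloring, or binomial tail bound, and it treats equal and unequal sampling probabilities together.**

## I. Introduction

An adversary who holds a second graph on the same population can often re-identify the users of an anonymized graph from its structure [2]. Such De-Anonymization (DA) attacks work best on users with many neighbors. To capture this, Ji et al. [1] introduced *Relative De-anonymizability* (RD), which requires only that the $\theta n$ users of highest degree be recovered. Their main results are sufficient conditions for RD with seeds [1, Thms. 2 and 4(ii)] and without seeds [1, Thms. 6 and 8(ii)].

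However, the existing arguments leave three things to be desired. First, [1] sketches some proofs and omits others, including that of its main seed-free theorem. Second, its seed-free sketch treats the mismatches under a wrong mapping as independent, which fails even when the edges are independent. For instance, if the two graphs coincide and a mapping exchanges two pairs of users, then the two mismatch indicators are equal. Finally, the usual remedies for this dependence require a structural analysis of each wrong mapping (see Section II).

**Contributions.** We give a complete proof that avoids this analysis. As in the calculations of [1], we assume independent edges and count differences only on target–seed or target–target pairs.

1) We prove one comparison lemma. Beyond bounds on the edge probabilities, it uses only that a wrong mapping is injective and moves the pairs being compared.
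2) We deduce the seed-based and the seed-free conditions of [1] by one union bound each, with explicit failure probabilities.
3) We obtain the error-tolerant versions by shrinking the target set. Unequal sampling probabilities need no separate argument.

Section II reviews earlier proofs, and Section III gives the model and the lemma. Sections IV and V prove the seed-based and seed-free results. Section VI compares the proofs and discusses their scope, and Section VII concludes.

## II. Related Work

### A. De-anonymizability Quantification

*1) Seed-based Quantification:* Conditions based on the edges between a user and the seeds appear in [4] and were adapted to high-degree targets in [1]. The argument in [1] compares two mismatch counts with binomial variables and invokes a tail lemma from [3]. See [5] for recent work on exact seeded recovery.

*2) Seed-free Quantification:* In [3], Pedarsani and Grossglauser introduced the union bound over mappings with $k$ errors. We keep this scheme and the count of displaced pairs used in [1][3][6]. In [6][7], Cullina and Kiyavash bounded an exponential moment of the score difference through generating functions for the cycles of a permutation. Huang et al. treated paths as well as cycles in [8]. These computations assume identically distributed pairs.

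The closest proof to ours is that of Onaran et al. [9] for two-community graphs. They split the displaced pairs into three balanced classes of independent terms and bound an exponential moment in each class. Rácz and Sridhar also use three classes for inhomogeneous graphs [10]. Lyzinski and Sussman instead apply McDiarmid's inequality to centered adjacency matrices [11], which requires degrees well above $\ln n$.

### B. Inequalities for Dependent Variables

The Cauchy–Schwarz step below is a special case of Finner's inequality [12], and proving it one variable at a time is standard. Tail bounds for this kind of dependence are known as read-$k$ bounds [13], and [14] derives them by this route. Finner's inequality has also been applied to products of kernels in geometric graph matching [15]. Our contribution is its use to replace the cycle and coloring arguments, together with a one-term estimate that produces exactly the rate appearing in [1].

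## III. System Model, Definitions, and Preliminaries

### A. Data Model

Let $V=\{1,\dots,n\}$ carry degree parameters $d_1\le\dots\le d_n$ with sum $2m$. Each pair $e=\{i,j\}$ of distinct users is an edge of an underlying graph independently, with probability
$$p_e=\frac{d_id_j}{2m-1}\le 1 .$$
Ji et al. call their model the configuration model, and their proofs use it in this independent-edge form (cf. [16]).

The anonymized graph $G^a$ and the auxiliary graph $G^u$ retain each edge independently, with probabilities $s_a$ and $s_u$. Let $A_e$ and $B_e$ indicate that $e$ is an edge of $G^a$ and of $G^u$, respectively. The variables $\xi_e=(A_e,B_e)$ are then independent over $e$, and the correct mapping is the identity $\mathrm{id}$.

### B. Relative De-anonymizability

The *targets* are the set $V_\theta$ of the $N=\theta n$ users with the largest $d_i$. The adversary is given the target nodes in $G^a$, but not their counterparts in $G^u$.

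**Definition III.1** (after [1]). *$G^a$ is* $\theta$-relatively de-anonymizable *if the attack recovers every target. It is* $(\theta,\epsilon)$-relatively de-anonymizable *if the attack recovers at least $(\theta-\epsilon)n$ targets.*

Both attacks minimize an edge difference. Given a set $S$ of $\Lambda$ seeds, whose identities are known, the *seed-based attack* maps $i\notin S$ to the user $j\notin S$ that minimizes
$$\Psi^S(i,j)=\sum_{v\in S}|A_{\{i,v\}}-B_{\{j,v\}}| .$$
The *seed-free attack* selects the injection $\sigma:V_\theta\to V$ that minimizes
$$\Psi^\theta(\sigma)=\sum_{e\subseteq V_\theta}|A_e-B_{\sigma(e)}| ,$$
where the sum is over pairs and $\sigma(\{i,j\})=\{\sigma(i),\sigma(j)\}$.

These are the scores analyzed in the proofs of [1, Thms. 1 and 5]. The seed-free statements of [1] are asserted "statistically", which in the proof of its Theorem 5 means that pairs not contained in $V_\theta$ are discarded. Section VI-B shows that this qualifier cannot be removed. We read each $\Omega(\cdot)$ hypothesis of [1] as its proofs do, namely as an inequality with constant 1. We write *a.a.s.* for "with probability tending to 1 as $n\to\infty$".

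### C. A Comparison Lemma

For two subintervals $[l,h]$ and $[l',h']$ of $[0,1]$, define
$$
\begin{aligned}
x&=h(s_a+s_u-2s_as_u),\\
y&=ls_a(1-h's_u)+l's_u(1-hs_a),\\
f&=\frac{(y-x)^2}{8(x+y)} .
\end{aligned}\tag{1}
$$

**Lemma 1.** *Let $D$ be a set of pairs, and let $\tau$ map $D$ injectively to pairs. Suppose that $\tau(e)\ne e$, $p_e\in[l,h]$, and $p_{\tau(e)}\in[l',h']$ for all $e\in D$. If $y>x$, then*
$$\Pr\Big(\sum_{e\in D}|A_e-B_{\tau(e)}|\le\sum_{e\in D}|A_e-B_e|\Big)\le\exp(-2f|D|).$$

*Proof:* Put $X_e=|A_e-B_e|$ and $Y_e=|A_e-B_{\tau(e)}|$. Then $\mathbb EX_e=p_e(s_a+s_u-2s_as_u)\le x$. Since $A_e$ and $B_{\tau(e)}$ are independent,
$$\mathbb EY_e=p_es_a(1-p_{\tau(e)}s_u)+p_{\tau(e)}s_u(1-p_es_a)\ge y .$$
Let $z=\frac{x+y}{2y}\in(0,1)$ and $W_e=z^{Y_e-X_e}$. We have
$$W_e\le 1-(1-z)Y_e+(z^{-1}-1)X_e .$$
Indeed, this is an equality unless $X_e=Y_e=1$, in which case it says $z+z^{-1}\ge2$. Hence
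$$\mathbb EW_e\le 1-\frac{y-x}{2}+\frac{x(y-x)}{x+y}=1-4f .$$

The event in the lemma is $\prod_eW_e\ge1$, so its probability is at most $\mathbb E\sqrt{\prod_eW_e}$. Because $\tau$ is injective, each of the independent variables $\xi_g$ occurs in at most two factors: those with $e=g$ or $\tau(e)=g$. Call them $W$ and $W'$, taking a missing factor to be 1. If $\mathbb E_g$ averages over $\xi_g$ alone, then Cauchy–Schwarz gives
$$\mathbb E_g\sqrt{WW'}\le\sqrt{(\mathbb E_gW)(\mathbb E_gW')} .$$
Thus, replacing these factors by their averages over $\xi_g$ does not decrease the expected square root of the product. It also introduces no new variable into any factor, so we may repeat it for every $g$ in turn. At the end each $W_e$ has become $\mathbb EW_e$, and therefore
$$\mathbb E\sqrt{\prod_{e\in D}W_e}\le\sqrt{\prod_{e\in D}\mathbb EW_e}\le(1-4f)^{|D|/2}\le\exp(-2f|D|).\qquad\square$$

The sampling thresholds of [1] serve only to ensure $y>x$. With $c=2h-lh'-l'h\ge0$, expanding (1) gives
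$$y-x=c\,s_as_u-(h-l)s_a-(h-l')s_u .$$
So, for $c>0$, the inequality $y>x$ follows from either of the conditions
$$s_a=s_u>\frac{2h-l-l'}{c},\qquad\quad \frac{s_as_u}{s_a+s_u}>\frac{h-\min\{l,l'\}}{c}.\tag{2}$$

## IV. Seed-based RD Quantification

### A. θ-RD

For $i\notin S$, let $l_i$ and $h_i$ be the minimum and maximum of $p_{\{i,v\}}$ over $v\in S$. Let $x_{ij},y_{ij},f_{ij}$ be the quantities (1) for the intervals $[l_i,h_i]$ and $[l_j,h_j]$.

**Theorem 1.** *In the model of Section III, let $T\subseteq V\setminus S$. Suppose that $y_{ij}>x_{ij}$ and $\Lambda f_{ij}\ge2\ln n$ for all $i\in T$ and $j\in V\setminus(S\cup\{i\})$. Then the seed-based attack recovers all of $T$ with probability at least $1-n^{-2}$. In particular, if $T=V_\theta\setminus S$, then $G^a$ is a.a.s. $\theta$-relatively de-anonymizable.*

*Proof:* For such $i$ and $j$, apply Lemma 1 with $D=\{\{i,v\}:v\in S\}$ and $\tau(\{i,v\})=\{j,v\}$. This gives
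$$\Pr\big(\Psi^S(i,j)\le\Psi^S(i,i)\big)\le\exp(-2\Lambda f_{ij})\le n^{-4}.$$
There are at most $n^2$ choices of $(i,j)$. $\square$

### B. (θ, ϵ)-RD

Since $V_{\theta-\epsilon}$ consists of $(\theta-\epsilon)n$ targets, the following is immediate.

**Corollary 1.** *If the hypotheses of Theorem 1 hold for $T=V_{\theta-\epsilon}\setminus S$, then $G^a$ is a.a.s. $(\theta,\epsilon)$-relatively de-anonymizable.*

### C. Recovering the Original Conditions

For the intervals above, (2) gives exactly the sampling thresholds of [1, Thms. 1–4]. The rates $f^s_s$ and $f^s_{s_a,s_u}$ defined there equal the minimum of $f_{ij}$ over $i\in V_\theta\setminus S$ and $j\in V\setminus(S\cup\{i\})$. Each of those theorems assumes that $\Lambda$ times this minimum is at least $2\ln n$ plus a positive term.

They therefore follow from Theorem 1 with $T=\{i\}$, $T=V_\theta\setminus S$, or $T=V_{\theta-\epsilon}\setminus S$. When the single-user statement is applied to some $i\notin V_\theta$, the minimum must be understood to include that user.

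## V. Seed-free RD Quantification

### A. θ-RD

Let $l_\theta$ and $h_\theta$ be the minimum and maximum of $p_e$ over pairs of targets, and let $l_V$ be the minimum over all pairs. Since $V_\theta$ contains the two users with the largest $d_i$, every pair has $p_e\le h_\theta$. In this section, $x,y,f$ are the quantities (1) for the intervals $[l_\theta,h_\theta]$ and $[l_V,h_\theta]$.

**Theorem 2.** *In the model of Section III, let $N=\theta n\ge3$, where $\theta$ may depend on $n$. Suppose that $y>x$ and $(N-2)f\ge2\ln(nN)$. Then, with probability at least $1-\frac1{nN-1}$, the identity is the unique minimizer of $\Psi^\theta$ among all injections $V_\theta\to V$. In particular, $G^a$ is a.a.s. $\theta$-relatively de-anonymizable.*

*Proof:* Fix an injection $\sigma$ that misplaces exactly $k\ge1$ targets, and let $D$ be the set of pairs $e\subseteq V_\theta$ with $\sigma(e)\ne e$. A pair that contains a misplaced target lies in $D$ unless $\sigma$ exchanges its two members, which happens for at most $k/2$ pairs. Thus
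$$|D|\ge M_k:=k(N-k)+\binom k2-\frac k2=kN-\frac{k^2}2-k\ge\frac{k(N-2)}2 .$$
Pairs outside $D$ contribute equally to $\Psi^\theta(\sigma)$ and $\Psi^\theta(\mathrm{id})$. Lemma 1 with $\tau=\sigma$ therefore gives
$$\Pr\big(\Psi^\theta(\sigma)\le\Psi^\theta(\mathrm{id})\big)\le\exp(-2fM_k).\tag{3}$$
At most $\binom Nkn^k$ injections have exactly $k$ errors. Hence the probability $P_k$ that one of them ties or beats the identity satisfies
$$P_k\le\frac{(nN)^k}{k!}\exp(-2fM_k).\tag{4}$$
Since $2fM_k\ge k(N-2)f\ge2k\ln(nN)$, we obtain $P_k\le(nN)^{-k}$. The sum over $k\ge1$ is at most $\frac1{nN-1}$. $\square$

### B. (θ, ϵ)-RD

As before, it suffices to attack the smaller set $V_{\theta-\epsilon}$.

**Corollary 2.** *If the hypotheses of Theorem 2 hold with $\theta-\epsilon$ in place of $\theta$, then $G^a$ is a.a.s. $(\theta,\epsilon)$-relatively de-anonymizable.*

### C. Recovering the Original Conditions

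For the intervals above, (2) gives exactly the sampling thresholds of [1, Thms. 5, 6, and 8(i)–(ii)], and $f$ is the rate called $f_s$ or $f_{s_a,s_u}$ there. The remaining hypothesis of the main results [1, Thms. 6 and 8(ii)] is
$$fM_k\ge2\ln n+(k+1)\ln N+1\qquad(1\le k\le N).\tag{5}$$
For $k=1$ this reads $(N-\frac32)f\ge2\ln(nN)+1$. Since $0\le x<y\le1$, we have $f\le\frac18$, and so $(N-2)f\ge2\ln(nN)$. Theorem 2 thus yields these results from the single case $k=1$ of their hypothesis.

The remaining statements also follow. Note that (3) and (4) require only $y>x$.

- *One mapping.* In [1, Thms. 5 and 8(i)], the hypothesis is $fM_k\ge2\ln n+1$. The probability in (3) is then at most $n^{-4}$.
- *One error count.* If (5) is assumed for only one value of $k$, then (4) gives $P_k\le n^{-4}\theta^{-k}/k!\le n^{-4}\exp(1/\theta)$ for that value. This tends to 0 for fixed $\theta>0$.
- *Tolerated error.* Corollary 2 gives [1, Thms. 7 and 8(iii)], where we take the rate, like the threshold, to be computed from $V_{\theta-\epsilon}$. If $y>x$ already holds for $V_\theta$, the rate of $V_\theta$ may be used instead. This is because shrinking the target set preserves $x$ and cannot decrease $y$, and $f$ increases with $y$ when $y>x$.

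## VI. Comparison and Scope

### A. Comparisons with Existing Proofs

Table I lists how the closest arguments bound the probability that a fixed wrong mapping wins.

TABLE I. TREATMENT OF ONE WRONG MAPPING.

| Argument | Edge probabilities | Steps |
|---|---|---|
| Sketch in [1] | Inhomogeneous | Binomial comparison and a cited tail lemma; dependence not addressed |
| [6][7][8] | Homogeneous | Cycle or path decomposition, a generating function per component, comparison with 2-cycles |
| [9][10] | Block or inhomogeneous | Dependency graph, 3-coloring, a tail bound per color, union over colors |
| Lemma 1 | Inhomogeneous | One expectation per term, then Cauchy–Schwarz |

The works in the middle rows prove different theorems, so the comparison concerns the step that they share with ours. Relative to [9], Lemma 1 removes the dependency graph, the coloring, the balancing of the classes, the union over classes, and the optimization of the exponential parameter. It also retains one half of the exponent available for independent terms, whereas three classes retain one third.

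### B. Scope of the Statements

For $\theta=1$, $\Psi^\theta$ is the edge difference of the whole graphs. For $\theta<1$, the seed-free statements of [1] become false if "statistically" is dropped and all pairs are counted, as the following example shows.

Let $6\mid n$, $\theta=\frac13$, and $s_a=s_u=1$. Give the top $2n/3$ users $d_i=n/2$ and the others $d_i=0$. The nonzero edge probabilities then share a value $p\to\frac34$. Here $x=0$, $y=p(1-p)$, and $f\to\frac3{128}$, so (2) and (5) hold for large $n$. Let $H$ be the set of non-targets with $d_i>0$, and let $K=\Theta(n^2)$ be the number of pairs in $V_\theta\cup H$ that meet $H$. Consider two permutations.

- The first fixes every target and exchanges $H$ with the users having $d_i=0$. Each edge meeting $H$ causes two mismatches, so by the law of large numbers its whole-graph difference is a.a.s. $(\frac32+o(1))K$.
- The second permutes each of these two groups without fixed points and also exchanges two targets. Its whole-graph difference is at most $K+2n$.

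Both permutations misplace every non-target. The second also misplaces two targets, yet it a.a.s. has the smaller difference.

**Remark.** We make no claim about the minimizer of the whole-graph difference when $\theta<1$. Nor do we treat the half-edge pairing model with exactly prescribed degrees, whose edges are dependent. The calculations of [1] do not cover either case.

## VII. Conclusion

We proved the seed-based and seed-free RD conditions of Ji et al. for the independent-edge model and the scores used in their calculations, with unchanged thresholds and constants. Under an injective mapping, each pair of users influences at most two terms of the score difference. The Cauchy–Schwarz inequality therefore reduces the comparison of two mappings to the expectation of a single term, and a union bound completes each proof.
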